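# Low-degree lower bounds for complex ICA with non-circular sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uncorrelating transforms separate complex sources through the differences between their circularity coefficients. We bound the saving in sample size that these differences can bring, even in combination with higher-order statistics. Let $M$ be the largest $m$ such that $m$ of the $d$ coefficients lie in an interval of length $m^{-1/2}$. One always has $M\ge(d/2)^{2/3}$. Take any symmetric sources with exponential tails, each containing a fixed amount of circular Gaussian noise. We construct a random mixture of them whose mixing directions cannot be estimated in mean square by polynomials of degree $D$ from fewer than $cM^2/D^{12}$ observations. All sources may be non-Gaussian, with known laws and distinct coefficients. Thus, for such sources, no choice of coefficients takes methods of polylogarithmic degree below $d^{4/3}$ observations, up to logarithmic factors.

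A second bound concerns the detection of one non-Gaussian source among Gaussian ones, with coefficients bounded away from one. It additionally permits unlimited computation on the sample covariance and pseudo-covariance matrices. Finally, for every set of coefficients, a polynomial-time algorithm attains the order $M^2$ up to logarithmic factors, provided that the tails are exponential and the kurtoses are bounded away from zero. The lower bounds concern polynomial methods, not all efficient algorithms.

**Keywords:** Blind source separation; Circularity coefficient; Low-degree polynomial; Sample complexity; Strong-uncorrelating transform

## 1. Introduction

A non-circular complex random vector retains second-order structure after whitening. The strong-uncorrelating transform (SUT) [2,3] exploits this structure and solves the independent component analysis (ICA) problem when the circularity coefficients of the sources are distinct. Ollila and Koivunen [1] extended it to the generalized uncorrelating transform (GUT), which may also use higher-order matrices such as the pseudo-kurtosis matrix. They caution that close coefficients make separation unreliable, and they discuss such transforms as a first stage for other algorithms, as in [4]. Among many sources, close coefficients are unavoidable. We ask how much of the benefit of non-circularity then remains for an improved method to collect.

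In fixed dimension the question is well understood [5,6]. For coefficients away from one, the interference left by the SUT between two sources is of order $1/\{n(\lambda_i-\lambda_j)^2\}$, where $n$ is the sample size. This suggests that the SUT needs at least of order $d^2$ observations. For real ICA, Auddy and Yuan [7] found that order $d$ suffices statistically. They also gave a worst-case threshold of $d^2$, up to logarithms, for low-degree polynomial methods. A quadratic threshold is known as well for one non-Gaussian direction in isotropic Gaussian noise [8]. In these models the whitened data have no second-order structure, so the bounds do not cover distinct circularity coefficients. Smaller sample sizes have been reported for ICA with several environments [9] and for a recursive characteristic-function method [10]. The former uses additional data structure, and the latter is not a polynomial method.

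Our main result, Theorem 1, is a lower bound that accounts for second-order and higher-order information together. It holds for each family of source laws satisfying our assumptions, rather than for a worst case. For symmetric sources it is of order $M^2$, which ranges from $d^{4/3}$ to $d^2$ according to the arrangement of the coefficients. Theorem 2 gives the same order for a detection problem in which the exact sample SUT is available at no cost. Theorem 3 shows that this order is attained in polynomial time for every arrangement.

We use the cumulant inequality of Schramm and Wein [11]. Related bounds for tensor problems appear in [12,13]. The difficulty in square ICA is that every direction carries a non-Gaussian source and the directions are dependent. We handle it by a bound on the joint cumulants of a random orthonormal basis (Lemma 2). Its proof uses Schwinger–Dyson equations, a standard tool for orthogonal matrix integrals [14].

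Section 2 fixes the model and defines $M$. The lower bounds are stated in Section 3 and the matching algorithm in Section 4. An example and concluding remarks follow in Sections 5 and 6. Appendix A proves the cumulant bound, and Appendix B contains the other proofs.

## 2. Complex ICA with many sources: preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm of a matrix or tensor is $\|\cdot\|_F$, and $\|x\|_p=(E\|x\|^p)^{1/p}$. The imaginary unit is $\mathrm i$. Sample averages are denoted by $\hat E$. Thus $\hat C=\hat E[zz^H]$ and $\hat P=\hat E[zz^T]$ are the sample covariance and pseudo-covariance matrices. A sample SUT is a matrix $\hat W$ such that $\hat W\hat C\hat W^H=I$ and $\hat W\hat P\hat W^T=\operatorname{diag}(\hat\lambda_j)$ with $\hat\lambda_j\ge0$.

For random tensors, $\operatorname{cum}(T_1,\dots,T_v)$ is the tensor of all joint cumulants formed with one entry from each $T_i$. Positive constants $c,C$ may change from line to line. They and the $O(\cdot)$ terms depend only on the fixed parameters of the statement at hand, never on $d$, $n$, $m$ or $D$.

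### 2.2. Model and assumptions

We observe independent copies of $z=As\in\mathbb C^d$, where $d\ge2$, $A$ is invertible, and the sources $s_j$ are independent with zero mean. Scales and phases are fixed by
$$E|s_j|^2=1,\qquad Es_j^2=\lambda_j\in[0,1].$$
The $\lambda_j$ are the circularity coefficients, and $\kappa_j=E|s_j|^4-2-\lambda_j^2$ are the kurtoses. Table 1 lists the assumptions used below.

**Table 1.** Assumptions on the sources.

| Label | Assumption, for every $j$ |
|---|---|
| A1 | Exponential tails: $\lVert s_j\rVert_p\le Kp$ for all $p\ge2$ |
| A2 | $s_j=x_j+\sigma g_j$ with fixed $\sigma>0$, where $g_j$ is standard circular Gaussian and independent of $x_j$ |
| A3 | The cumulants of $(\operatorname{Re}s_j,\operatorname{Im}s_j)$ of orders $3,\dots,\nu-1$ vanish, for a fixed $\nu\ge3$ |
| A4 | $\lvert\kappa_j\rvert\ge\kappa>0$ |

Assumption A2 implies $\lambda_j\le1-\sigma^2$. Assumption A3 is void for $\nu=3$, and symmetric sources satisfy it with $\nu=4$.

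### 2.3. Crowding number

**Definition 1.** The *crowding number* $M$ is the largest $m$ such that $m$ of the coefficients $\lambda_1,\dots,\lambda_d$, counted with multiplicity, lie in a closed interval of length $m^{-1/2}$.

**Lemma 1.** $(d/2)^{2/3}\le M\le d$.

## 3. Lower bounds

### 3.1. Polynomial estimators

Select $m\ge2$ sources, label them $1,\dots,m$, and set
$$A=\begin{pmatrix}O&0\\0&I_{d-m}\end{pmatrix},\qquad O=(u_1,\dots,u_m)\ \text{uniform on }SO(m),\tag{1}$$
with $O$ independent of the sources. Let $Z$ be the $d\times n$ data matrix. Expectations in this section include the draw of $O$.

A *polynomial of degree $D$* is a scalar-, vector- or tensor-valued polynomial of degree at most $D$ in the real and imaginary parts of $Z$. Its coefficients may depend on the source laws. They may also be random, independently of $(O,Z)$, which permits random initialization.

The mixture (1) is already white. Its sample pseudo-covariance and pseudo-kurtosis matrices are polynomials, as are the weighted spatial pseudo-covariance matrices of [1] with polynomial weights and their symmetrized versions. The same holds for sample cumulant tensors and for unnormalized power iterations on any of these.

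**Theorem 1.** *Assume A1–A3 and (1), and suppose that $\lambda_1,\dots,\lambda_m$ lie in an interval of length $\Delta\ge0$. Fix an integer $l\ge1$. There is $c=c(K,\sigma,\nu,l)>0$ such that, if $D\ge1$ and*
$$n\le cD^{-3\nu}\min\{m^{\nu/2},\,m/\Delta^2\},\tag{2}$$
*then every polynomial $f$ of degree $D$ with values in $(\mathbb R^m)^{\otimes l}$ and finite second moment satisfies*
$$\big|E\langle f,\,u_j^{\otimes l}-Eu_j^{\otimes l}\rangle\big|\le m^{-l/4}\,(E\|f\|_F^2)^{1/2},\qquad j=1,\dots,m.$$

Here $m/0=\infty$. The next corollary shows that the failure is not caused by the sign and permutation ambiguities of ICA.

**Corollary 1.** *Under the conditions of Theorem 1, with $c$ chosen to serve both $l=4$ and $l=8$, the following hold.*

*(a) Let $T=\sum_{j\le m}u_j^{\otimes4}$, so that $\|T\|_F^2=m$. Every polynomial $f$ of degree $D$ has $E\|f-T\|_F^2\ge m-4$.*

*(b) Every filter $w\in\mathbb C^d$ that is a polynomial of degree $D/8$ satisfies*
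$$E\sum_{j\le m}|w^HAe_j|^8\le\frac{12}{m}\,(E\|w\|^{16})^{1/2}.$$

In (a), the estimate $f=0$ has error $m$, whereas an accurate separating matrix yields an estimate with error $o(m)$. In (b), a unit filter that extracted any one of the $m$ sources would make the left side close to one.

**Corollary 2.** *Assume A1–A3. For every set of circularity coefficients, the sources in (1) can be selected so that (2) holds in each of the following cases:*

*(a) $\nu=4$, $m=M$ and $n\le cM^2/D^{12}$;*

*(b) $m=\lfloor d^{4/(\nu+2)}\rfloor$ and $n\le cD^{-3\nu}d^{2\nu/(\nu+2)}$.*

The exponent in (b) is $4/3$ for symmetric sources and $6/5$ when skewness is allowed.

### 3.2. Unlimited use of second-order statistics

The exact sample SUT is not a polynomial. We therefore also consider a larger class. Let $\mathcal F_D$ consist of the real polynomials of degree at most $D$ in $Z$ whose coefficients are arbitrary measurable functions of $(\hat C,\hat P)$. It contains every such polynomial in the transformed data $\hat WZ$.

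Consider two hypotheses for the mixture (1). Under $H_0$, all sources are Gaussian with coefficients $\lambda_j$. Under $H_1$, the real part of $s_1$ is replaced by $\frac12\sqrt{1+\lambda_1}\,(b+g)$, where $b$ is a random sign and $g$ is real standard normal, independent of each other and of everything else. The second moments are unchanged, and $\kappa_1\le-1/8$.

**Theorem 2.** *Suppose that $\lambda_1,\dots,\lambda_m\le\lambda_*<1$ lie in an interval of length $m^{-1/2}$. There are $c,C>0$, depending only on $\lambda_*$, such that if $D\ge1$ and $Cm\le n\le cm^2/D$, then every $f\in\mathcal F_D$ with finite variances satisfies*
$$|E_1f-E_0f|\le4\max\{\operatorname{Var}_0f,\operatorname{Var}_1f\}^{1/2}.$$

Thus no statistic in $\mathcal F_D$ has its two means more than four standard deviations apart. If all coefficients are at most $\lambda_*$, one may take $m=M$.

## 4. Attaining the bound

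For a zero-mean vector $y$ with covariance matrix $C_y$ and pseudo-covariance matrix $P_y$, the cumulant operator [15] acts on Hermitian matrices by
$$\mathcal M_y(F)=E[(y^HFy)yy^H]-\operatorname{tr}(FC_y)C_y-C_yFC_y-P_yF^TP_y^H.$$
Let $\hat{\mathcal M}_y$ be its sample version. Both are self-adjoint for the trace inner product. If $y=Bs$ and $B$ has columns $b_j$, multilinearity of cumulants gives
$$\mathcal M_y(F)=\sum_j\kappa_j\,(b_j^HFb_j)\,b_jb_j^H.\tag{3}$$

**Local SUT algorithm.** The input is a threshold $\kappa>0$ and four independent batches of $n$ observations.

(a) Compute an SUT $\hat W$ from batch 1, with rows ordered by $\hat\lambda_j$. Transform the other batches to $v=\hat Wz$.

(b) For each set $J$ of consecutive indices, put $y=(v_j)_{j\in J}$. From batch 2, compute orthonormal eigenmatrices $F_1,\dots,F_r$ of $\hat{\mathcal M}_y$ for all eigenvalues of modulus at least $\kappa/2$. Skip $J$ if there are none. From batch 3, compute $H_\alpha=\hat{\mathcal M}_y(F_\alpha)$.

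(c) For each $J$ and each power of two $t^2\in[1/n,n]$, draw $n^6$ vectors $\xi\sim N(0,t^2I_r)$. For each draw, take a unit eigenvector for the least eigenvalue of $\sum_\alpha(H_\alpha-\xi_\alpha I)^2$. Pad it with zeros to obtain a candidate $\hat b\in\mathbb C^d$.

(d) For each candidate, compute $\hat{\mathcal M}_v(\hat b\hat b^H)$ from batch 4. Accept a unit eigenvector $u$ if its eigenvalue is simple and at least $\kappa/2$ from the others, unless $|u^Hu'|>1/2$ for some $u'$ accepted earlier. Return the filters $w=\hat W^Hu$.

Restricting cumulants to neighbours in a preliminary ordering is the idea of $k$-JADE [16]. Our analysis of the neighbourhoods uses relative perturbation bounds in the spirit of [17]. Steps (b)–(d) adapt the spectral truncation and Gaussian rounding of [18].

**Theorem 3.** *Assume A1. There is $C=C(K,\kappa)$ such that, for every invertible $A$ and every $n\ge2$ with $n\ge CM^2\log^{27}n$, the following holds with probability at least $1-1/n$. Each returned filter satisfies*
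$$\min_\theta\|w^HA-e^{\mathrm i\theta}e_j^T\|\le C\log^{13}n\,\sqrt{d/n}$$
*for some $j$, different filters have different $j$, and every $j$ with $|\kappa_j|\ge\kappa$ occurs. In particular, all sources are separated under A4. The number of arithmetic operations, Gaussian draws and eigendecompositions is bounded by a fixed polynomial in $n$.*

## 5. Communications example

Let each source be an unbalanced QPSK signal in noise:
$$s_j=\sqrt{\tfrac{1-\sigma^2+\lambda_j}{2}}\,b_j+\mathrm i\sqrt{\tfrac{1-\sigma^2-\lambda_j}{2}}\,b_j'+\sigma g_j,$$
where $b_j,b_j'$ are independent random signs and $0<\sigma<1$. Any coefficients in $[0,1-\sigma^2]$ can occur. Assumptions A1–A4 hold with $\nu=4$ and $\kappa=(1-\sigma^2)^2$. Hence Corollary 2(a) and Theorem 3 apply to the same sources and agree up to logarithmic factors when $D$ is polylogarithmic. Table 2 gives the resulting orders.

**Table 2.** Orders of magnitude when the largest coefficient is a fixed positive number.

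| Coefficients | Shortest interval containing $m\ge2$ of them | $M^2$ |
|---|---|---|
| All equal | $0$ | $d^2$ |
| $\lambda_j\propto j^2$ | $(m/d)^2$ | $d^{8/5}$ |
| $\lambda_j\propto j$ | $m/d$ | $d^{4/3}$ |
| $q$ equally spaced values, each used $d/q$ times | $0$ if $m\le d/q$, otherwise $m/d$ | $\max\{d^2/q^2,d^{4/3}\}$ |

The second row is a deterministic analogue of the uniformly drawn eccentricities in Settings E and F of [1]. By the last row, about $d^{1/3}$ distinct values already give the full gain.

## 6. Conclusions

For symmetric sources satisfying A1, A2 and A4, the crowding number determines, up to logarithms, both a lower bound for estimators of polylogarithmic degree and a sufficient sample size for polynomial time. Differences in circularity can lower this order from $d^2$ to $d^{4/3}$, but no further.

Low-degree bounds are evidence of computational hardness, not a proof of it for all algorithms. In particular, we make no claim about GUTs with non-polynomial robust weights. The algorithm of Section 4 serves to show attainability. It is not designed for practice, and we do not claim that it has low degree. We have not proved a matching upper bound for $\nu\ne4$.

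## Appendix A. Cumulants of a random orthonormal basis

For $c\in\mathbb R^m$ and $l\ge0$, write $T(c,l)=\sum_jc_ju_j^{\otimes l}$, with the $u_j$ as in (1).

**Lemma 2.** *Let $T_i=T(c^{(i)},l_i)$ for $i=1,\dots,v$, and let $L=\sum_il_i\le m/2$. Then*
$$\|\operatorname{cum}(T_1,\dots,T_v)\|_F\le16^LL!\;m^{-L/4}\,\Big(\sum_j|c_j^{(1)}|\Big)\prod_{i\ge2}\max_j|c^{(i)}_j|.$$

**Proof.** Put $a_0=1$ and $a_L=(L-1)!\,4^{L-1}\mathrm{Cat}_{L-1}$ for $L\ge1$, where $\mathrm{Cat}_k\le4^k$ are the Catalan numbers. We prove the bound with $a_L\le16^LL!$ as the constant, by induction on $L$.

Normalize the sum and the maxima on the right to one. If some $l_i=0$, then $T_i$ is constant. The cumulant then vanishes unless $v=1$, in which case the claim is clear. So assume all $l_i\ge1$, and write $l=l_1$.

Let $V_{ab}$ be differentiation along the rotation $O\mapsto\exp\{\theta(e_ae_b^T-e_be_a^T)\}O$. Put
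$$\mathcal L=-\sum_{a<b}V_{ab}^2,\qquad\Gamma(F,G)=\sum_{a<b}(V_{ab}F)(V_{ab}G).$$
Invariance of the uniform measure gives $E[(\mathcal LF)e^G]=E[\Gamma(F,G)e^G]$. Take $G=\sum_{i\ge2}\theta_iF_i$, divide by $Ee^G$, and differentiate once in each $\theta_i$ at zero. Applied entrywise, this gives
$$\operatorname{cum}(\mathcal LT_1,T_2,\dots,T_v)=\sum_{i\ge2}\operatorname{cum}\big(\Gamma(T_1,T_i),(T_r)_{r\ne1,i}\big).\tag{4}$$
Here and below, tensor indices are rearranged where needed. This does not change Frobenius norms.

For fixed vectors $y,y'$, direct calculation gives $\mathcal L\langle y,u_j\rangle=(m-1)\langle y,u_j\rangle$ and
$$\Gamma(\langle y,u_j\rangle,\langle y',u_k\rangle)=\langle y,y'\rangle\delta_{jk}-\langle y,u_k\rangle\langle y',u_j\rangle.$$
The product rule now yields two facts.

- $\mathcal LT_1$ equals $l(m+l-2)T_1$ minus $l(l-1)$ rearrangements of $I\otimes T(c^{(1)},l-2)$.
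- $\Gamma(T_1,T_i)$ is a sum of $ll_i$ terms. Each is a rearrangement of $I\otimes T(c^{(1)}c^{(i)},l+l_i-2)$ minus a rearrangement of $T_1\otimes T_i$. The product $c^{(1)}c^{(i)}$ is entrywise.

We also use the formula for a cumulant containing a product:
$$\operatorname{cum}\big(T_1\otimes T_i,(T_r)_{r\ne1,i}\big)=\operatorname{cum}(T_1,\dots,T_v)+\sum_{B\ni1,\ B\not\ni i}\operatorname{cum}(T_r:r\in B)\otimes\operatorname{cum}(T_r:r\notin B).$$

Let $N=m^{L/4}\|\operatorname{cum}(T_1,\dots,T_v)\|_F$ and $L_B=\sum_{r\in B}l_r$. Take norms in (4), use $\|I\|_F=\sqrt m$, and apply the induction hypothesis. In the cumulant over $r\notin B$, place $T_i$ first and use $\sum_j|c_j^{(i)}|\le m$. After division by $l$ we obtain
$$(m+l-2)N\le(l-1)ma_{L-2}+\sum_{i\ge2}l_i\Big(ma_{L-2}+N+m\sum_{B\ni1,\ B\not\ni i}a_{L_B}a_{L-L_B}\Big).$$
For $L=1$ no terms occur on the right, so $N=0$.

Let $L\ge2$. The net coefficient of $N$ on the left is $m+2l-2-L\ge m/2$. A set $B\ni1$ with $L_B=p$ determines $p$ of the $L$ tensor indices, including the first. There are therefore at most $\binom{L-1}{p-1}$ such sets, and
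$$N\le2(L-1)a_{L-2}+2\sum_{p=1}^{L-1}\binom{L-1}{p-1}(L-p)\,a_pa_{L-p}.$$
By the Catalan recurrence, the second term equals $2(L-1)!\,4^{L-2}\mathrm{Cat}_{L-1}=a_L/2$. The first is at most $a_L/2$, with equality for $L=2$. Hence $N\le a_L$. ∎

## Appendix B. Proofs

**Proof of Lemma 1.** By maximality, a closed interval of length $(M+1)^{-1/2}$ contains at most $M$ coefficients. At most $2\sqrt M$ such intervals cover $[0,1]$, so $d\le2M^{3/2}$. ∎

**Proof of Theorem 1.** Condition on the last $d-m$ rows of $Z$ and on the random coefficients of $f$. They are independent of $O$ and the first $m$ rows, and the conditioning is removed at the end by Jensen's inequality.

By A2, the real and imaginary parts of the first $m$ rows, multiplied by $\sqrt2/\sigma$, form an array $Y=S+G$. Here $G$ is standard normal and independent of $(O,S)$, and $S$ has columns
$$S_{t\alpha}=\sum_{j\le m}x_{jt\alpha}u_j,\qquad t\le n,\quad\alpha\in\{\mathrm{Re},\mathrm{Im}\}.$$
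The $x_{jt\alpha}$ are the rescaled parts of the $t$th copy of $x_j$.

Let $X=u_j^{\otimes l}-Eu_j^{\otimes l}$ and
$$N_q^2=\sum_{t_1,\alpha_1,\dots,t_q,\alpha_q}\|\operatorname{cum}(X,S_{t_1\alpha_1},\dots,S_{t_q\alpha_q})\|_F^2.$$
The inequality of [11] states that
$$|E\langle f,X\rangle|^2\le E\|f\|_F^2\,\sum_{q=1}^D\frac{N_q^2}{q!}.\tag{5}$$
We recall its proof. Consider one coordinate of $X$ and of $f$. For a multi-index $\beta$, let $k_\beta$ be the joint cumulant of $X$ with the entries of $S$ listed by $\beta$. The formal identity $E[Xe^{\langle\theta,Y\rangle}]=E[e^{\langle\theta,Y\rangle}]\sum_\beta k_\beta\theta^\beta/\beta!$ gives
$$E[Xf]=\sum_\beta k_\beta E[\partial^\beta f]/\beta!.$$
Gaussian integration by parts and Bessel's inequality for the Hermite polynomials of $G$ give $Ef^2\ge\sum_\beta(E\partial^\beta f)^2/\beta!$. The Cauchy–Schwarz inequality over $\beta$ and the coordinates proves (5).

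By the law of total cumulance, conditioning on $O$,
$$\operatorname{cum}(X,S_{t_1\alpha_1},\dots,S_{t_q\alpha_q})=\sum_\pi\operatorname{cum}\big(u_j^{\otimes l},(T(c^B,|B|))_{B\in\pi}\big).\tag{6}$$
The sum is over partitions $\pi$ of $\{1,\dots,q\}$, and $c^B_k=\operatorname{cum}(x_{kt_i\alpha_i}:i\in B)$. The vector $c^B$ vanishes unless $t_i$ is constant on $B$. Hence a given $\pi$ contributes for at most $2^qn^{|\pi|}$ index sequences.

Put $\varepsilon=c^{1/(2\nu)}D^{-3/2}\le1$, with $c$ from (2). We claim that each block can be taken to satisfy
$$\sqrt n\,m^{-|B|/4}\max_k|c_k^B|\le|B|!\,(C\varepsilon)^{|B|}.\tag{7}$$

- If $|B|=1$ or $3\le|B|<\nu$, then $c^B=0$.
- If $|B|=2$, we may subtract $c_1^B$ from every $c_k^B$. Indeed, $\sum_ku_k^{\otimes2}=I$ is constant, and constants do not affect cumulants of order at least two. After the subtraction, $|c_k^B|\le\Delta/\sigma^2$. By (2), $\Delta\sqrt{n/m}\le\varepsilon^\nu\le\varepsilon^2$.
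- If $|B|=b\ge\nu$, then $|c_k^B|\le C^bb!$. This is Cauchy's estimate, since by A1 the cumulant generating functions are analytic and bounded on a fixed polydisc. By (2), $\sqrt n\,m^{-b/4}\le(n^{1/(2\nu)}m^{-1/4})^b\le\varepsilon^b$.

This proves (7). Since $n\ge1$, condition (2) also gives $m\ge\varepsilon^{-4}\ge2(l+D)$ for small $c$. Lemma 2 therefore applies to each term of (6), with $T_1=u_j^{\otimes l}$.

We have $\sum_\pi\prod_{B\in\pi}|B|!\le2^qq!$, because every partition into ordered lists arises by cutting a permutation. The triangle inequality and (7) give
$$\frac{N_q}{\sqrt{q!}}\le m^{-l/4}\,16^{l+q}(l+q)!\,(C\varepsilon)^q\sqrt{q!}\le m^{-l/4}(Cq^{3/2}\varepsilon)^q.$$
For small $c$ this is at most $m^{-l/4}2^{-q}$ for all $q\le D$. Insert this bound in (5). ∎

**Proof of Corollary 1.** For independent uniform unit vectors $u,u'$ we have $\|Eu^{\otimes l}\|_F^2=E\langle u,u'\rangle^l$. This is at most $3/m^2$ for $l=4$ and at most $105/m^4$ for $l=8$.

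(a) We have $\|ET\|_F^2\le3$. By Theorem 1, the $L^2$ projection of $T-ET$ on the polynomials has norm at most one, and it is orthogonal to the constants. The projection of $T$ thus has squared norm at most $4$.

(b) Restrict $w$ to its first $m$ coordinates and put $f=\operatorname{Re}(w^{\otimes4}\otimes\bar w^{\otimes4})$. Then $\langle f,u_j^{\otimes8}\rangle=|w^HAe_j|^8$ and $\|f\|_F\le\|w\|^8$. Apply Theorem 1, sum over $j$, and use $1+\sqrt{105}<12$. ∎

**Proof of Corollary 2.** For (a), take $\Delta=M^{-1/2}$. For (b), sort the coefficients and form $\lfloor d/m\rfloor$ disjoint groups of $m$ consecutive ones. Some group has $\Delta\le2m/d$. Both terms of the minimum in (2) are then at least $c\,d^{2\nu/(\nu+2)}$. ∎

**Proof of Theorem 2.** The range of $n$ allows us to assume that $m$ is large, $n\ge20$ and $D\le n/16$. Let $X_+$ and $X_-$ be the real and imaginary parts of the first $m$ rows of $Z$, divided by $\sqrt{(1\pm\lambda_1)/2}$. The matrices $\Sigma_\pm=X_\pm X_\pm^T/n$ are functions of $(\hat C,\hat P)$.

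Given $O$, the columns of $X_\pm$ are sub-Gaussian, with covariance within $Cm^{-1/2}\le C\sqrt{m/n}$ of $I$. Their sample covariance deviates from its mean by $O(\sqrt{m/n})$ with probability at least $1-2e^{-m}$ [19, Theorem 4.6.1]. For a suitable $C_1$, the event
$$\mathcal E=\{\|\Sigma_\pm-I\|\le C_1\sqrt{m/n}\ \text{ for both signs}\}$$
therefore has probability at least $0.9$ under $H_1$. We may assume $C_1\sqrt{m/n}\le1/2$.

*Step 1: the posterior of $O$ under $H_0$.* Given $Z$, its density is proportional to $e^{-\Psi}$, where
$$\Psi(O)=\frac n2\sum_\pm\operatorname{tr}\{O\Theta_\pm O^T(\Sigma_\pm-I)\},\qquad\Theta_\pm=\operatorname{diag}\Big(\frac{1\pm\lambda_1}{1\pm\lambda_j}-1\Big).$$
On $\mathcal E$, the second derivative of $\Psi$ along $Oe^{tV}$, for skew-symmetric $V$ with $\|V\|_F=1$, has modulus at most
$$2n\sum_\pm\|\Theta_\pm\|\,\|\Sigma_\pm-I\|\le C\sqrt n\le C\sqrt c\,m.$$
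The Ricci curvature of $SO(m)$ in the Frobenius metric is $(m-2)/4$. So $\mathrm{Ric}+\operatorname{Hess}\Psi\ge m/8$ for small $c$. By the Bakry–Émery criterion [20, Section 4.4], a 1-Lipschitz function then deviates from its mean by more than $t$ with probability at most $2e^{-mt^2/16}$.

Changing the signs of $u_1$ and $u_2$ preserves $\Psi$, so $u_1$ has posterior mean zero. Hence, on $\mathcal E$, for every vector $a$ and $k\ge1$,
$$E_0[\,|\langle a,u_1\rangle|^k\mid Z\,]\le\|a\|^k(Ck/m)^{k/2}.\tag{8}$$

*Step 2: the likelihood ratio.* Put $x=X_+^Tu_1\in\mathbb R^n$, which is standard normal under $H_0$. For a unit vector $\theta$, let $\mathcal K(x,\theta)$ be the density of $N(\sqrt{n/2}\,\theta,I/2)$ relative to $N(0,I)$. Given $O$, the likelihood ratio of $H_1$ to $H_0$ is $\Phi(x)=E_b\mathcal K(x,b/\sqrt n)$, with $b$ uniform on $\{\pm1\}^n$.

We use standard facts on spherical harmonics [21]. Let $\mathcal H_k$ be the harmonics of degree $k$ on the unit sphere of $\mathbb R^n$, with the uniform probability measure. Let $Q_k$ be the Gegenbauer polynomial normalized by $Q_k(1)=1$, and let $\psi_k\in\mathcal H_k$ represent the functional $h\mapsto Eh(b/\sqrt n)$. By the Funk–Hecke formula, the degree $k$ component of $\Phi$ on each sphere is
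$$\Phi_k(x)=\mu_k(\|x\|)\,\psi_k(x/\|x\|),\qquad\mu_k(r)=E_\theta[\mathcal K(re_1,\theta)Q_k(\theta_1)].$$
Since $|Q_k|\le1$, we have $|\mu_k|\le\mu_0$. We claim that
$$E_0\,\mu_0(\|x\|)^2\le2,\qquad\|\psi_k\|_2^2\le(Cn/k)^{k/4}\quad(1\le k\le D).\tag{9}$$

A Gaussian integral shows that the first quantity equals $E[(4/3)^{n/2}e^{n(2q-1)/3}]$, where $q$ is the inner product of two independent uniform unit vectors. The density of $q$ is at most $\sqrt{n/(2\pi)}\,(1-q^2)^{(n-3)/2}$. Moreover,
$$\tfrac12\log\{\tfrac43(1-q^2)\}+\tfrac13(2q-1)\le-\tfrac12(q-\tfrac12)^2,$$
because the left side vanishes with its derivative at $1/2$ and has second derivative at most $-1$. Integration gives the bound $(4/3)^{3/2}\sqrt{n/(n-3)}\,e^{2/(n-3)}\le2$.

For the second claim, let $h$ be a homogeneous harmonic polynomial of degree $k$ with unit norm on the sphere. It satisfies $\nabla^2h-x\cdot\nabla h=-kh$, so its Hermite expansion contains only total degree $k$. For a standard normal vector $g$, we have $Eh(g)^2=E\|g\|^{2k}\le(2n)^k$.

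Let $p_i$ be the squared mean of the $i$th orthonormal Hermite polynomial at a random sign. Then $p_0=1$ and $p_1=p_2=p_3=0$, and Mehler's formula gives $\sum_ip_i2^{-i}<\infty$. By the Cauchy–Schwarz inequality, for $0<y\le1/2$,
$$(Eh(b/\sqrt n))^2\le2^k\sum_{i_1+\dots+i_n=k}p_{i_1}\cdots p_{i_n}\le2^ky^{-k}(1+Cy^4)^n.$$
The choice $y=(k/n)^{1/4}$ proves (9).

*Step 3: rotating the time axis.* Under $H_0$, the law of $(O,Z)$ is invariant under $Z\mapsto ZR$ for real orthogonal $R$. This map fixes $(\hat C,\hat P)$ and sends $x$ to $R^Tx$. For $f\in\mathcal F_D$, the function $R\mapsto f(ZR)$ is therefore a polynomial of degree at most $D$.

Let $R$ be uniform, and consider the conditional means of all such polynomials given $R^Tx/\|x\|=\omega$. They form a rotation-invariant space of functions of $\omega$, hence a sum of spaces $\mathcal H_k$. Along a plane rotation they are trigonometric polynomials of degree at most $D$. Since $\operatorname{Re}(\omega_1+\mathrm i\omega_2)^k\in\mathcal H_k$, only $k\le D$ can occur. Consequently,
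$$E_1[f1_{\mathcal E}]=\sum_{k=0}^DE_0[f1_{\mathcal E}L_k],\qquad L_k=E_0[\Phi_k(x)\mid Z].$$

Let $O'$ be a conditionally independent draw from the posterior, put $x'=X_+^Tu_1'$, and let $q$ now be the cosine of the angle between $x$ and $x'$. Averaging over $R$ gives
$$E_0[1_{\mathcal E}L_k^2]=\|\psi_k\|_2^2\,E_0[1_{\mathcal E}\,\mu_k(\|x\|)\mu_k(\|x'\|)Q_k(q)]\le\|\psi_k\|_2^2\,E_0[1_{\mathcal E}\,\mu_0(\|x\|)^2|Q_k(q)|].$$
The inequality uses $2|ab|\le a^2+b^2$ and the symmetry between $O$ and $O'$.

On $\mathcal E$ we have $|q|\le2|\langle\Sigma_+u_1,u_1'\rangle|$. Laplace's formula states that $Q_k(q)=E_W(q+\mathrm i\sqrt{1-q^2}\,W)^k$, where $W$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Together with (8), it gives $E_0[|Q_k(q)|\mid Z,O]\le(Ck/m)^{k/2}$ on $\mathcal E$. By (9), for small $c$,
$$E_0[1_{\mathcal E}L_k^2]\le2(Cnk/m^2)^{k/4}\le2\cdot4^{-k}\qquad(1\le k\le D),$$
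and $E_0L_0^2\le2$. It follows that $|E_1[f1_{\mathcal E}]|\le3(E_0f^2)^{1/2}$.

Finally, centre $f$ so that $E_0f=0$, and let $\tau$ be the larger standard deviation. Then
$$0.9\,|E_1f|\le|E_1[f1_{\mathcal E}]|+|E_1[(f-E_1f)1_{\mathcal E^c}]|\le(3+\sqrt{0.1})\,\tau,$$
so $|E_1f|\le4\tau$. ∎

**Proof of Theorem 3.** Put
$$\ell=\log^{13}n,\qquad\delta=\ell\sqrt{d/n},\qquad\varepsilon^2=\ell M\sqrt{(\log n)/n}.$$
By the hypothesis and Lemma 1, we may assume that $n$ is large and that $\delta$ and $\varepsilon$ are smaller than any required constant. Each batch is analysed conditionally on everything computed before it is used.

*Step 1: sampling errors.* Let $x,y$ be random vectors of dimension at most $n$. Suppose that $\|Exx^H\|,\|Eyy^H\|\le\gamma$ and $\|x\|_p,\|y\|_p\le p^6\sqrt{\gamma\rho}$ for all $p\ge2$, where $1\le\rho\le n$. Then, with probability at least $1-n^{-20}$,
$$\|\hat Exy^H-Exy^H\|\le C\gamma\ell\sqrt{\rho/n}.\tag{10}$$
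To see this, discard the terms in which either length exceeds $R=e(30\log n)^6\sqrt{\gamma\rho}$. Each term is discarded with probability at most $2n^{-30}$, and the mean changes by $O(\gamma\rho n^{-15})$. The remaining terms have norm at most $R^2$ and matrix variance at most $R^2\gamma$. The matrix Bernstein inequality [22, Theorem 1.6] bounds the deviation by $C(R\sqrt{\gamma\log n/n}+R^2\log n/n)$, which gives (10).

For martingale differences, Burkholder's inequality gives $\|\sum d_j\|_p\le Cp(\sum\|d_j\|_p^2)^{1/2}$. Revealing the sources one at a time, we obtain, for vectors $a$ and Hermitian $Q$,
$$\|a^Hs\|_p\le Cp^2\|a\|,\qquad\|s^HQs-\operatorname{tr}Q\|_p\le Cp^4\|Q\|_F.$$

Now let $y=Bs\in\mathbb C^k$ with $k\le d$ and $\|B\|\le2$. For Hermitian $F$ with $\|F\|_F=1$, put $Y=yy^H-C_y$ and $q=\operatorname{tr}(FY)$. The first two terms of $\hat{\mathcal M}_y(F)$ equal
$$\hat E[qyy^H]-\hat Eq\,\hat Eyy^H=\hat E[qY]-\hat Eq\,\hat EY.$$
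By the moment bounds, (10) applies with $\gamma=C$ and $\rho=k$ to the pairs $(y,y)$, $(y,\bar y)$, $(qy,y)$ and $(q,1)$. For $k\le4M$ it also applies with $\rho=k^2$ to $(Y,Y)$, viewed as real vectors. Note that $\|\hat EY\|_F\le\sqrt k\,\|\hat EY\|$. Each of the following therefore holds with probability at least $1-n^{-19}$:
$$\|\hat{\mathcal M}_y(F)-\mathcal M_y(F)\|\le C\ell\sqrt{k/n}\quad\text{for a fixed }F,\tag{11}$$
$$\sup_{\|F\|_F=1}\|\hat{\mathcal M}_y(F)-\mathcal M_y(F)\|_F\le C\varepsilon\quad\text{if }k\le4M.\tag{12}$$

Let $G=\hat WA$. Then $G^HG=(\hat Ess^H)^{-1}$, so (10) and the polar decomposition give $\|G-U\|\le C\delta$ for a unitary $U$.

*Step 2: each source lies in a short window.* Fix a source with $|\kappa_j|\ge\kappa$ and label it 1. Put
$$\eta=(M+1)^{-1/2},\qquad J=\{i:|\hat\lambda_i-\lambda_1|\le\eta/2\}.$$
Let $B$ consist of the rows of $G$ indexed by $J$, and let $b_j$ be its columns. We show that
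$$k=|J|\le4M,\qquad\|B\|^2\le1+C\varepsilon^2,\qquad\|b_1\|^2\ge1-C\varepsilon^2.\tag{13}$$

Identify $w\in\mathbb C^d$ with a vector in $\mathbb R^{2d}$. Let $\mathsf C$ and $\mathsf P$ be the real symmetric matrices of the forms $\hat E|w^Ts|^2$ and $\operatorname{Re}\hat E(w^Ts)^2$. The rows of $G$ and their multiples by $\mathrm i$ form a $\mathsf C$-orthonormal basis $\{\phi\}$. It diagonalizes $\mathsf P$ with values $\mu_\phi=\pm\hat\lambda_i$. Put
$$\mathsf T=E\mathsf P-\lambda_1I=\operatorname{diag}(\pm\lambda_j-\lambda_1),\qquad\mathsf R=(\mathsf T^2+\eta^2I)^{1/2}.$$
Both entries of $\mathsf R$ belonging to source $j$ are at least $r_j=\{(\lambda_j-\lambda_1)^2+\eta^2\}^{1/2}$.

An interval of length $\eta$ contains at most $M$ coefficients, so $\sum_j\eta/r_j\le CM\log n$. Apply (10) to the vector $(s_j/\sqrt{r_j})_j$, paired with itself and with its conjugate, taking $\gamma=C/\eta$ and $\rho=\sum_j\eta/r_j$. This gives
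$$\pm(\mathsf C-I)\preceq C\varepsilon^2\mathsf R,\qquad\pm(\mathsf P-E\mathsf P)\preceq C\varepsilon^2\mathsf R.\tag{14}$$
Since $\mathsf R\preceq3I$, the bound on $\|B\|$ follows.

On the coordinates where $\mathsf T>\eta$, (14) shows that $\mathsf P-(\lambda_1+\eta/2)\mathsf C$ is positive definite. On those where $\mathsf T<-\eta$, the form $\mathsf P-(\lambda_1-\eta/2)\mathsf C$ is negative definite. At most $4M$ coordinates remain, so $k\le4M$ by the min-max principle.

Next, as complex $2d\times2d$ matrices,
$$\mathsf P-(\lambda_1+\mathrm i\eta)\mathsf C=\mathsf R^{1/2}\{\Omega+O(\varepsilon^2)\}\mathsf R^{1/2},$$
where $\Omega=(\mathsf T-\mathrm i\eta I)\mathsf R^{-1}$ is unitary. The first coordinate vector $e$ satisfies $\mathsf Re=\eta e$ and $\Omega e=-\mathrm ie$. Invert both sides and take the imaginary part of the first diagonal entry:
$$\sum_\phi\langle\phi,e\rangle^2\frac{\eta^2}{(\mu_\phi-\lambda_1)^2+\eta^2}=1+O(\varepsilon^2).$$
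Also $\sum_\phi\langle\phi,e\rangle^2=e^T\mathsf C^{-1}e=1+O(\varepsilon^2)$. The two basis vectors belonging to row $i$ contribute $|G_{i1}|^2$ to the latter sum. If $i\notin J$, both have weight at most $4/5$ in the former. Hence $\sum_{i\notin J}|G_{i1}|^2\le C\varepsilon^2$, which proves (13).

*Step 3: an approximate joint eigenvector.* Consider step (b) for this $J$, and put $b=b_1/\|b_1\|$. By (13),
$$\sum_{j\ne1}|b_j^Hb|^2\le\|B\|^2-\|b_1\|^2\le C\varepsilon^2.\tag{15}$$
By (3), the operator $\mathcal M_y$ has trace norm at most $Ck$. Thus (12) and Weyl's inequality give $r\le Ck$. Then (11) gives
$$\sum_\alpha\|H_\alpha-\mathcal M_y(F_\alpha)\|^2\le C\varepsilon^2.\tag{16}$$

By (3), (12) and (15), the operator from batch 2 maps $bb^H$ to $\kappa_1bb^H+O(\varepsilon)$ in Frobenius norm. The discarded eigenvalues are at least $\kappa/2$ from $\kappa_1$. So $\beta_\alpha=b^HF_\alpha b$ satisfies
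$$\Big\|\sum_\alpha\beta_\alpha F_\alpha-bb^H\Big\|_F\le C\varepsilon,\qquad1-C\varepsilon\le\|\beta\|\le1.$$
Define $h=\kappa_1\beta$, $D_\alpha=H_\alpha-h_\alpha I$ and $S=\sum_\alpha D_\alpha^2$.

For any index set $\mathcal I$ and vector $x$, Bessel's inequality for the $F_\alpha$ gives
$$\sum_\alpha\Big\|\sum_{j\in\mathcal I}\kappa_j(b_j^HF_\alpha b_j)(b_j^Hx)b_j\Big\|^2\le C\sum_{j\in\mathcal I}|b_j^Hx|^2.$$
Taking all indices and using (16), we get $\|S\|\le C$. Taking $\mathcal I=\{j\ne1\}$ and $x=b$, and using (13), (15) and (16), we get $\sum_\alpha\|D_\alpha b\|^2\le C\varepsilon^2$. Hence $\|Sb\|\le C\varepsilon$.

Furthermore, $\sum_\alpha\beta_\alpha D_\alpha=\kappa_1(bb^H-I)+O(\varepsilon)$ in spectral norm. By the Cauchy–Schwarz inequality, $x^HSx\ge\kappa_1^2-C\varepsilon$ for unit vectors $x\perp b$.

*Step 4: a good candidate is drawn.* One of the variances in step (c) satisfies $5\log n\le\kappa_1^2/t^2\le10\log n$. Suppose first that $\xi=h+tg$ with $g$ standard normal. Up to a multiple of $I$, the matrix in step (c) is then
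$$V=S-2t\sum_\alpha g_\alpha D_\alpha.$$
By [22, Corollary 3.3 and Lemma 4.3],
$$E\operatorname{tr}\exp\Big(\theta\sum_\alpha g_\alpha D_\alpha-\tfrac12\theta^2S\Big)\le k.$$
Take $\theta=1/(2t)$. By Markov's inequality, with probability at least $3/4$,
$$V\succeq S/2-4t^2\log(4k)I\succeq S/2-0.4\,\kappa_1^2I,$$
where we used $4k\le\sqrt n$. Since $E\|\sum_\alpha g_\alpha D_\alpha b\|^2\le C\varepsilon^2$, we also have $\|Vb\|\le C\varepsilon$ with probability at least $3/4$.

When both events occur, $V$ is at least $\kappa^2/20$ on $b^\perp$, while its least eigenvalue is at most $C\varepsilon$. Projecting the eigenvector equation on $b^\perp$ shows that the corresponding unit eigenvector is within $C\varepsilon$ of $b$, up to phase.

The set of good $\xi$ thus has probability at least $1/2$ under $N(h,t^2I)$. By the Neyman–Pearson lemma, its probability under $N(0,t^2I)$ is at least the standard normal tail at $\|h\|/t\le\sqrt{10\log n}$. This tail exceeds $n^{-11/2}$. One of the $n^6$ draws is therefore good, except with probability $e^{-\sqrt n}$.

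*Step 5: acceptance.* There are at most $n^{10}$ candidates. By (3) and (11), all of them satisfy
$$U^H\hat{\mathcal M}_v(\hat b\hat b^H)U=\operatorname{diag}(\kappa_j|\hat b^HGe_j|^2)+O(\delta)$$
in spectral norm. Suppose that an eigenvalue is isolated by $\kappa/2$. By Weyl's inequality, all but one of the diagonal entries on the right are at least $\kappa/2-C\delta$ from it. Its eigenvector $u$ is therefore within $C\delta$ of a column of $U$, up to phase. Since $w^HA=u^HG$, this proves the error bound. The inner product test in step (d) retains exactly one filter for each source found.

For the good candidate of Step 4, the diagonal matrix is $\kappa_1e_1e_1^T+O(\varepsilon)$, by (13) and (15). Source 1 is therefore found. A union bound over sources, eigenmatrices and candidates bounds the total failure probability by $1/n$. Finally, there are at most $d^2$ windows and all matrices have order at most $d^2\le n^2$, which gives the operation count. ∎

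## References

[1] E. Ollila, V. Koivunen, Complex ICA using generalized uncorrelating transform, Signal Processing 89 (2009).

[2] L. De Lathauwer, B. De Moor, On the blind separation of non-circular sources, in: Proc. EUSIPCO, 2002.

[3] J. Eriksson, V. Koivunen, Complex random vectors and ICA models: identifiability, uniqueness and separability, IEEE Trans. Inform. Theory 52 (2006).

[4] S.C. Douglas, Fixed-point algorithms for the blind separation of arbitrary complex-valued non-Gaussian signal mixtures, EURASIP J. Adv. Signal Process. (2007).

[5] A. Yeredor, Performance analysis of the strong uncorrelating transformation in blind separation of complex-valued sources, IEEE Trans. Signal Process. 60 (2012).

[6] B. Loesch, B. Yang, Cramér–Rao bound for circular and noncircular complex independent component analysis, IEEE Trans. Signal Process. 61 (2013).

[7] A. Auddy, M. Yuan, Large dimensional independent component analysis: statistical optimality and computational tractability, arXiv:2303.18156.

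[8] C. Mao, A.S. Wein, Optimal spectral recovery of a planted vector in a subspace, arXiv:2105.15081.

[9] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, V.D. Calhoun, From quadratic to linear sample complexity in multi-environment independent component analysis, arXiv:2611.06228.

[10] S.S. Vempala, Y. Xiao, Max vs min: tensor decomposition and ICA with nearly linear sample complexity, arXiv:1412.2954.

[11] T. Schramm, A.S. Wein, Computational barriers to estimation from low-degree polynomials, Ann. Statist. 50 (2022).

[12] A.S. Wein, Average-case complexity of tensor decomposition for low-degree polynomials, in: Proc. STOC, 2023.

[13] D. Kunisky, C. Moore, A.S. Wein, Tensor cumulants for statistical inference on invariant distributions, in: Proc. FOCS, 2024.

[14] B. Collins, A. Guionnet, E. Maurel-Segala, Asymptotics of unitary and orthogonal matrix integrals, Adv. Math. 222 (2009).

[15] J.-F. Cardoso, A. Souloumiac, Blind beamforming for non-Gaussian signals, IEE Proc. F 140 (1993).

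[16] J. Miettinen, K. Nordhausen, H. Oja, S. Taskinen, Fast equivariant JADE, in: Proc. ICASSP, 2013.

[17] M. Jirak, M. Wahl, Perturbation bounds for eigenspaces under a relative gap condition, arXiv:1803.03868.

[18] T. Schramm, D. Steurer, Fast and robust tensor decomposition with applications to dictionary learning, arXiv:1706.08672.

[19] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[20] G.W. Anderson, A. Guionnet, O. Zeitouni, An Introduction to Random Matrices, Cambridge University Press, 2010.

[21] K. Atkinson, W. Han, Spherical Harmonics and Approximations on the Unit Sphere: An Introduction, Springer, 2012.

[22] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).
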